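\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Variance Sets the Exponent:\\ Single-Sample SGD Takes $\kappa^{1-\Theta(1/\sqrt\rho)}$ Iterations\\ with the Best Step Sizes and Datapoint Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) leaves two choices to its user: which datapoint to take next, and how far to step. We ask how much these choices can achieve. Suppose that the second moment of the gradient estimator is at most $\rho$ times the squared norm of the gradient. With a constant step size, SGD halves its error in $O(\rho\kappa)$ iterations, where $\kappa$ is the condition number. We show that with the best step sizes, $\rho$ governs the \emph{exponent} of $\kappa$. For every $\rho$, an explicit schedule needs only $O(\rho\kappa^{1-1/(14\sqrt\rho)})$ iterations on all smooth strongly convex functions, with one sample per iteration and no momentum, batching or stored gradients. As $\rho\to1$, the best exponent tends to the silver exponent $0.786\ldots$ of exact gradient descent. The order $1/\sqrt\rho$ of the gain is optimal: on a sum of three quadratics, \emph{every} sequence of datapoints and nonnegative step sizes needs $\kappa^{1-O(1/\sqrt\rho)}$ iterations. For convex summands, this barrier holds for single-pass methods, and for every unbiased adaptive sampler with predetermined step sizes. There it is broken by reusing each sampled datapoint.
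\end{abstract}

\section{Introduction}\label{sec:intro}

We study the finite-sum problem
\begin{equation}\label{eq:main}
\min_{w\in\R^d} F(w):=\frac1n\sum_{i=1}^n\phi_i(w),
\end{equation}
where the sub-cost function $\phi_i$ belongs to the $i^{th}$ datapoint and includes any regularizer. Unless stated otherwise, $F$ is $L$-smooth and $\mu$-strongly convex, with minimizer $w^\star$ and condition number $\kappa=L/\mu$. At time $t$, SGD draws $i_t$ from a distribution $p^t$ and sets
\begin{equation}\label{eq:sgd}
w^{t+1}=w^t-\gamma_t\hat g(w^t),\qquad \hat g(w^t)=\frac{\nabla\phi_{i_t}(w^t)}{np^t_{i_t}}.
\end{equation}
Given the past $\mathcal F_t$, the estimator is unbiased. Following Salehi, Celis and Thiran \cite{SCT}, we call its second moment the \emph{effective variance}. An unbiased estimator has \emph{variance ratio} $\rho=1+\sigma^2$ if
\begin{equation}\label{eq:ratio}
\mathbb V_e^t:=\E\big[\|\hat g(w^t)\|^2\mid\mathcal F_t\big]\le\rho\,\|\nabla F(w^t)\|^2\qquad\text{for all }t.
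\end{equation}
This is the strong growth condition \cite{SL,VBS}. For \eqref{eq:main} it requires all $\nabla\phi_i$ to vanish at $w^\star$. It also holds for
\begin{itemize}
\item randomized coordinate descent, with $\rho=d$,
\item gradient descent with an unbiased compressor of relative variance $\sigma^2$,
\item the average of $b$ independent copies of any such estimator, with $\sigma^2/b$ in place of $\sigma^2$.
\end{itemize}

Much work lowers $\mathbb V_e^t$ through the choice of $p^t$, either in advance \cite{ZZ} or online with a bandit algorithm \cite{SCT,BKL}. Salehi et al.\ point out that a lower variance permits a longer step: an expected decrease of $F$ is guaranteed up to $\gamma_t\approx\|\nabla F(w^t)\|^2/(L\mathbb V_e^t)$. Their experiments confirm that bandit sampling tolerates much larger step sizes. Under \eqref{eq:ratio}, this one-step argument gives $\gamma_t=1/(\rho L)$ and $O(\rho\kappa\log(1/\varepsilon))$ iterations \cite{SL}. To our knowledge this is still the best known bound for \eqref{eq:sgd} on this class, whereas momentum gives $O(\rho\sqrt\kappa\log(1/\varepsilon))$ \cite{VBS}. \emph{How fast can SGD itself converge, when its datapoints and step sizes are chosen as well as possible?}

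With exact gradients, the one-step argument is known to be loose. The silver schedule of Altschuler and Parrilo \cite{AP} takes occasional very long steps and needs $O(\kappa^{\theta_0}\log(1/\varepsilon))$ iterations, where
\[
\theta_0=\log 2/\log(1+\sqrt2)=0.7864\ldots
\]
Related schedules are built by concatenation in \cite{ZJ,GSW}, and $\theta_0$ is optimal for predetermined step sizes \cite{LY,JH}. Work on long or optimal steps for SGD \cite{BZZ,BZ,GS,Near} assumes an absolute bound on the variance, in which case the benefit fades once the noise dominates. Under \eqref{eq:ratio} the difficulty is different, because the noise is comparable to the gradient at every step, including the longest ones. A computer-aided study found silver steps to be fragile under adversarial relative errors \cite{VG}.

\subsection*{Our Contributions}

We show that polynomial acceleration survives every finite variance ratio, and we determine the order of the gain in the exponent.

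\begin{theorem}[Informal Statement of Theorems \ref{thm:upper} and \ref{thm:path}]
For every $\rho$, SGD with a predetermined schedule reaches relative accuracy $\varepsilon$ in
\[
O\big(\rho\,\kappa^{1-1/(14\sqrt\rho)}\log(1/\varepsilon)\big)
\]
iterations. For large $\rho$, every rule for selecting datapoints and nonnegative step sizes needs
\[
\Omega\big(\kappa^{1-5/\sqrt\rho}\log(1/\varepsilon)\big)
\]
iterations in the worst case, even if it knows the whole instance.
\end{theorem}

More specifically, we provide:
\begin{itemize}
\item A scalar inequality on the expected loss curve of SGD, valid for all nonnegative predetermined step sizes, and a resulting rule for joining schedules under noise (Section~\ref{sec:steps}).
\item Accelerated schedules for every $\rho$. Their exponent is $\theta_0+O(\sigma)$ when the noise is small (Section~\ref{sec:steps}).
\item A lower bound that holds along every path. It therefore covers bandit sampling, greedy selection, shuffling, line searches and Polyak steps at once (Section~\ref{sec:any}).
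\item A separation for convex sub-cost functions. With predetermined steps, no unbiased sampler beats the exponent $1-O(1/\sqrt\rho)$, while reusing datapoints attains $\theta_0$ for every $\rho$ (Section~\ref{sec:convex}).
\end{itemize}

\section{Tapered Step Sizes}\label{sec:steps}

In this section $F$ is convex and $L$-smooth, and $\hat g$ is any unbiased estimator satisfying \eqref{eq:ratio}. Its law may depend on the entire past, as it does for a bandit sampler. Step sizes are deterministic and nonnegative. We normalize $L=1$, except in the statement of Theorem~\ref{thm:upper}. Write
\[
f_t=\E F(w^t),\qquad G_t=\E\|\nabla F(w^t)\|^2,\qquad v_t=\E\,\mathbb V_e^t\le\rho G_t,
\]
and for $a\le e$ define
\[
h_{a,e}=\sum_{t=a}^{e-1}\gamma_t,\qquad Q_{a,e}=\sum_{t=a}^{e-1}\big(2\gamma_t(f_t-f_e)-\gamma_t^2v_t\big).
\]
Our analysis rests on the following two inequalities.

\begin{lemma}\label{lem:mid}
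For every square-integrable, $\mathcal F_a$-measurable point $u$,
\begin{equation}\label{eq:regret}
Q_{a,e}+2h_{a,e}\big(f_e-\E F(u)\big)\le\E\|w^a-u\|^2-\E\|w^e-u\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:mid}
Q_{a,e}\le h_{a,e}(f_a-f_e).
\end{equation}
\end{lemma}

All proofs are in the Appendix. Inequality \eqref{eq:regret} is the standard regret bound. Inequality \eqref{eq:mid} can be rewritten as
\[
\sum_{t=a}^{e-1}\gamma_t(2f_t-f_a-f_e)\le\sum_{t=a}^{e-1}\gamma_t^2v_t .
\]
So, up to the effective variance, the average of the loss curve over an interval is at most the average of its two endpoints. We obtain it by taking for $u$ the midpoint of $w^a$ and $\E[w^e\mid\mathcal F_a]$. Comparators built from the trajectory are familiar from last-iterate analysis \cite{SZ}, and Zhang and Jiang compare with both endpoints in the noiseless case \cite[Lemma 3.5]{ZJ}. The conditional mean lets us compare with a \emph{future} iterate, although that iterate is correlated with the noise.

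\begin{definition}
A \emph{block} is a finite list $(\gamma_0,\dots,\gamma_{T-1})$ of step sizes, and its \emph{length} is $\ell=\sum_t\gamma_t$. It has \emph{quality} $q\ge0$ if $Q_{0,T}\ge q\ell^2G_T$ for every convex $1$-smooth $F$, every square-integrable starting point and every estimator with variance ratio $\rho$.
\end{definition}

This is a stochastic analogue of the primitive schedules of \cite{ZJ}. Multiplying all steps of a block by $c\in(0,1]$ preserves its quality, since it amounts to replacing $(F,\hat g)$ by $(cF,c\hat g)$. By \eqref{eq:regret}, our task is to find blocks of great length that have few steps and positive quality.

\begin{lemma}\label{lem:join}
Take a block of length $x$ and quality $q_1$, then one step $\gamma$, then a block of length $y>\gamma$ and quality $q_2$. Let $\ell=x+\gamma+y$ and $M=(\ell+x)/(y-\gamma)$. If $M\rho\gamma^2\le q_1x^2$, then the combined block has quality
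\begin{equation}\label{eq:join}
q_2\,\frac{1-x^2/\ell^2}{1-\gamma^2/y^2}.
\end{equation}
\end{lemma}

\begin{remark}
If $\rho=q_1=q_2=1$, we may take $x=y$ and $\gamma=(\sqrt2-1)x$, and the quality remains $1$. The number of steps then doubles while the length grows by $1+\sqrt2$, which recovers the silver rate. With any noise, joining two equal blocks loses quality at every level, and the admissible ratio $\gamma/x$ tends to zero.
\end{remark}

The remedy comes from the asymmetry of \eqref{eq:join}. The left block only has to be good enough to permit the step. Its quality is not inherited, and it costs a factor of at worst $1-x^2/\ell^2$. We therefore build each block from right to left, using many copies of the short blocks, so that these losses are summable. The result is Algorithm~\ref{alg:taper}. Every long step in it is preceded by a taper of shorter and shorter steps. Below, $D^m$ denotes $m$ consecutive copies of $D$.

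\begin{algorithm}[h]
\caption{Tapered schedule}\label{alg:taper}
\begin{algorithmic}[1]
\STATE \textbf{initialize:} $\alpha=1/(4\sqrt\rho)$, \ $N=\lceil4\rho\rceil$, \ $\ell_k=(4+2\alpha)^k/20$ for all $k\ge0$
\STATE $B_0\leftarrow N$ steps of size $1/(20N)$
\FOR{$k=1,2,\dots$}
\STATE $D_{k-1}\leftarrow B_{k-1}$ followed by one step of size $\alpha\ell_{k-1}$
\STATE $B_k\leftarrow D_{k-1}^{2}\,D_{k-2}^{4}\cdots D_0^{2^k}\,B_0^{2^k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

From $B_{k-1}$ to $B_k$, the number of steps grows by a factor of about $4$, while the length grows by $4+2\alpha$. For small $\sigma$ we apply Lemma~\ref{lem:join} in a more finely balanced way.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ for which the following holds. Let
\[
\theta=\min\Big\{1-\frac1{14\sqrt\rho},\ \theta_0+C\sigma\Big\}.
\]
For every $\ell\ge1$ there is a list of $T=O(\rho\ell^\theta)$ step sizes, depending only on $\ell$, $\rho$ and $L$, such that
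\begin{equation}\label{eq:upper}
\frac{\ell^2}{6L^2}\E\|\nabla F(w^T)\|^2+\frac{2\ell}L\big(\E F(w^T)-F(w^\star)\big)+\E\|w^T-w^\star\|^2\le\|w^0-w^\star\|^2
\end{equation}
for every convex $L$-smooth $F$ with a minimizer $w^\star$ and every estimator with variance ratio $\rho$. If $F$ is $\mu$-strongly convex, repeating the list for $\ell=\kappa$ gives $\E\|w^t-w^\star\|^2\le\varepsilon\|w^0-w^\star\|^2$ at some time $t=O(\rho\kappa^\theta\log(1/\varepsilon))$, for every $\varepsilon\le1/2$. The hidden constants are absolute.
\end{theorem}

Without strong convexity, \eqref{eq:upper} gives the last-iterate rate $O((\rho/T)^{1/\theta})$ for the cost, which is polynomially faster than $1/T$ for every $\rho$. A fixed batch size $b$ gives the exponent $\theta_0+O(\sigma/\sqrt b)$.

\section{Combining Step Sizes with Datapoint Selection}

We now ask whether adaptive choices can do better. For $\kappa\ge2$, let $\mathcal P(\kappa,\rho)$ be the class of sums \eqref{eq:main} in which $F$ is $1$-smooth and $(1/\kappa)$-strongly convex, and
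\[
\frac1n\sum_{i=1}^n\|\nabla\phi_i(w)\|^2\le\rho\|\nabla F(w)\|^2\qquad\text{for all }w.
\]
Theorem~\ref{thm:upper} applies to this class with uniform sampling. All our lower bounds have the form
\begin{equation}\label{eq:lower}
\|w^T-w^\star\|^2\ \ge\ \frac12\exp\Big(-\frac{15\,T}{\beta\kappa^\beta}\Big)\|w^0-w^\star\|^2>0 .
\end{equation}
Relative accuracy $\varepsilon$ then requires $T\ge\frac\beta{15}\kappa^\beta\log\frac1{2\varepsilon}$. The dimension may depend on $T$.

\subsection{Arbitrary Selection}\label{sec:any}

After absorbing the importance weight into the step size, every run of SGD has the form
\begin{equation}\label{eq:path}
w^{t+1}=w^t-\gamma_t\nabla\phi_{i_t}(w^t),\qquad\gamma_t\ge0 .
\end{equation}

\begin{theorem}\label{thm:path}
Let $\sigma>\sqrt2$, and set
\[
\beta=\frac{\log2}{\log\big(2+3\sqrt2/(\sigma-\sqrt2)\big)}\ \ge\ 1-\frac5{\sqrt\rho}.
\]
For every $T$ there are a sum of three quadratics in $\mathcal P(\kappa,\rho)$ and a starting point such that \eqref{eq:lower} holds for every sequence $(i_t,\gamma_t)_{t<T}$ in \eqref{eq:path}.
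\end{theorem}

The proof uses diagonal matrices for which the determinant of a step does not depend on the chosen datapoint. Together with Theorem~\ref{thm:upper}, it shows that the best exponent on $\mathcal P(\kappa,\rho)$ is $1-\Theta(1/\sqrt\rho)$. This is so for uniform sampling with a fixed schedule, for a rule that knows the instance, and for everything in between.

\subsection{Convex Sub-Cost Functions}\label{sec:convex}

The three quadratics of Theorem~\ref{thm:path} are indefinite. When every $\phi_i$ is convex, the barrier remains for two large families of methods. Define
\[
\beta(r)=\frac{\pi}{\pi+2\arcsin(r^{-1/2})}\ \ge\ 1-\frac1{\sqrt r},\qquad r\ge1 .
\]

\begin{theorem}\label{thm:convex}
Let $\rho\ge2$ be an integer. For every $T$, and for each case below, there are a sum of convex $\rho$-smooth quadratics in $\mathcal P(\kappa,\rho)$ and a starting point with the stated property.
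\begin{itemize}
\item[(a)] Inequality \eqref{eq:lower} holds with $\beta=\beta(\rho)$ for every sequence \eqref{eq:path} that uses no datapoint twice.
\item[(b)] Inequality \eqref{eq:lower} holds in expectation with $\beta=\beta(\rho/2)$ for \eqref{eq:sgd}, for all predetermined $\gamma_t\ge0$ and all adaptively chosen positive distributions $p^t$.
\end{itemize}
\end{theorem}

Part (b) includes every bandit sampler, as well as the ideal distribution $p_i^t\propto\|\nabla\phi_i(w^t)\|$.

\begin{remark}\label{rem:gain}
Sampling does matter on instances where it lowers the variance ratio. If $\phi_1=nF$ and the other $\phi_i$ vanish, then the ideal distribution has $\rho=1$ and attains the exponent $\theta_0$. Uniform sampling with predetermined steps cannot beat $\beta(n)$ in mean square (Appendix~\ref{app:lower}). For large fixed $n$, the gain from importance sampling is thus a power of $\kappa$, whereas the one-step argument predicts a factor of $n$.
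\end{remark}

The restrictions in Theorem~\ref{thm:convex} cannot be dropped. Convexity of the $\phi_i$ can be exploited by staying with one datapoint for many consecutive iterations.

\begin{theorem}\label{thm:repeat}
Consider an instance in $\mathcal P(\kappa,\rho)$ whose sub-cost functions are convex and $L_m$-smooth, and let $\kappa'=\max\{2,L_m\kappa/\rho\}$. There is a list of step sizes, depending only on $L_m$ and $\kappa'$, with the following property. In each round, draw one datapoint uniformly and run \eqref{eq:path} on it with this list. Then, for $\varepsilon\le1/2$, we have $\E\|w^T-w^\star\|^2\le\varepsilon\|w^0-w^\star\|^2$ after
\[
T=O\big(\rho\,(\kappa')^{\theta_0}\log\kappa'\,\log(1/\varepsilon)\big)
\]
iterations.
\end{theorem}

On the class of Theorem~\ref{thm:convex} we have $\kappa'=\kappa$. For large $\rho$, this biased rule is therefore polynomially faster in mean square than every unbiased sampler with a predetermined schedule.

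\section{Conclusion and Future Work}

The variance ratio of a gradient estimator decides how far SGD can be accelerated by its step sizes. A polynomial gain is always available, and its exponent is of order $1/\sqrt\rho$. In the worst case, no selection of datapoints improves this order, unless the sub-cost functions have further structure such as convexity.

Several questions remain. We have not found the exact exponent for any $\sigma>0$, and we do not know whether the term $C\sigma$ in Theorem~\ref{thm:upper} is necessary for small $\sigma$. Our lower bounds concern the iterates themselves, not combinations of them. Finally, Theorem~\ref{thm:upper} needs $v_t\le\rho G_t$ at each iteration, whereas the guarantees for bandit samplers in \cite{SCT,BKL} are cumulative. A sampler that learns the best variance ratio in this stronger sense would also learn the corresponding exponent.

\begin{thebibliography}{99}\small
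\bibitem{AP} J. Altschuler and P. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.
\bibitem{APr} J. Altschuler and P. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.
\bibitem{AD} H. Asi and J. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 2019.
\bibitem{BZZ} L. Bai, Y. Zeng and B. Zhou. Generalization of silver stepsize schedule to stochastic optimization. arXiv:2511.21917, 2025.
\bibitem{BZ} L. Bai and B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035, 2026.
\bibitem{BKL} Z. Borsos, A. Krause and K. Levy. Online variance reduction for stochastic optimization. \emph{COLT}, 2018.
\bibitem{GS} B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
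\bibitem{GSW} B. Grimmer, K. Shu and A. Wang. Composing optimized stepsize schedules for gradient descent. Preprint, 2024.
\bibitem{JH} Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
\bibitem{LY} K. Liu and Y. Ye. Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873, 2026.
\bibitem{Near} A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization. arXiv:2612.38556, 2026.
\bibitem{SCT} F. Salehi, L. E. Celis and P. Thiran. Stochastic optimization with bandit sampling. arXiv:1708.02544, 2017.
\bibitem{SL} M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. Preprint, 2013.
\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
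\bibitem{Sz} S. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 1976.
\bibitem{VBS} S. Vaswani, F. Bach and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. \emph{AISTATS}, 2019.
\bibitem{VG} P. Vernimmen and F. Glineur. Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730, 2025.
\bibitem{ZJ} Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395, 2024.
\bibitem{ZZ} P. Zhao and T. Zhang. Stochastic optimization with importance sampling. arXiv:1401.2753, 2014.
\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
For $t\ge a$, unbiasedness and convexity give
\[
\E\|w^{t+1}-u\|^2\le\E\|w^t-u\|^2-2\gamma_t\big(f_t-\E F(u)\big)+\gamma_t^2v_t .
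\]
Summing over $a\le t<e$ gives \eqref{eq:regret}. Now let $\bar w=\E[w^e\mid\mathcal F_a]$ and $u=(w^a+\bar w)/2$. By Jensen's inequality,
\[
\E\|w^e-u\|^2\ge\E\|\bar w-u\|^2=\E\|w^a-u\|^2,\qquad \E F(u)\le(f_a+f_e)/2 .
\]
Substituting both in \eqref{eq:regret} gives \eqref{eq:mid}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:join}]
Let the step $\gamma$ be taken at time $m$, and let the combined block end at time $e$. Put $\Delta=f_m-f_e$ and $Z=Q_{m+1,e}-\gamma^2v_m$. Then $Q_{m,e}=Z+2\gamma\Delta$, so \eqref{eq:mid} gives $Z\le(y-\gamma)\Delta$. Since $M=1+2(x+\gamma)/(y-\gamma)$,
\begin{align*}
Q_{0,e}&=Q_{0,m}+Z+2(x+\gamma)\Delta\ \ge\ Q_{0,m}+MZ\\
&\ge(q_1x^2-M\rho\gamma^2)G_m+Mq_2y^2G_e\ \ge\ Mq_2y^2G_e .
\end{align*}
Finally, $\ell-x=y+\gamma$ gives $M=(\ell^2-x^2)/(y^2-\gamma^2)$, so $Mq_2y^2/\ell^2$ equals \eqref{eq:join}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

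It suffices to construct, for $L=1$, a block of length $\ell$ and quality $1/6$ with $O(\rho\ell^\theta)$ steps. Inequality \eqref{eq:upper} is then \eqref{eq:regret} with $u=w^\star$, after dividing the steps by $L$. If $F$ is strongly convex and $\ell=\kappa$, the middle term of \eqref{eq:upper} is at least $\E\|w^T-w^\star\|^2$. Each repetition therefore halves the expected squared distance.

\subsubsection*{The exponent $1-1/(14\sqrt\rho)$}

\textbf{The block $B_0$ has quality $1/2$.} Let $\eta=1/(20N)$ and $G=\max_{0\le t\le N}G_t$. The errors $\hat g(w^t)-\nabla F(w^t)$ are orthogonal in $L^2$ and have second moments at most $\sigma^2G$. Hence any two iterates of the block are at $L^2$-distance at most
\[
\eta N\sqrt G+\eta\sigma\sqrt{NG}\le\sqrt G/10 .
\]
The gradient is $1$-Lipschitz, so $G_t\ge0.81G$ for all $t$. Smoothness and $\eta\rho\le1/80$ give $f_t-f_{t+1}\ge\eta(1-\eta\rho/2)G_t\ge0.8\eta G$. Therefore
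\[
Q_{0,N}\ge0.8\,\eta^2N(N+1)G-\eta^2N\rho G\ge\tfrac12(\eta N)^2G_N .
\]

\textbf{The block $B_k$ has length $\ell_k$ and quality $1/6$.} We use induction on $k$. Let $k\ge1$. Define $S_0=B_0^{2^k}$ and $S_{j+1}=D_j^{m}S_j$ with $m=2^{k-j}$, for $0\le j<k$. Then $S_k=B_k$. The length of $S_j$ is $2^{k-j}\ell_j$, because $m\ell_j+m(1+\alpha)\ell_j=(m/2)\ell_{j+1}$.

We build $S_0$ by prepending copies of $B_0$ one at a time, using Lemma~\ref{lem:join} with $\gamma=0$. Its quality is at least $\frac12\prod_{i\ge2}(1-i^{-2})=\frac14$.

Next we prepend the $m\ge2$ copies of $D_j$ to $S_j$ one at a time. For the $i^{th}$ copy we have $x=\ell_j$, $\gamma=\alpha x$ and $y\ge2x$, and the total length is at least $(m+i)x$. Since $\alpha\le1/4$,
\[
M\le1+\frac{2(1+\alpha)}{2-\alpha}<\frac83,\qquad\text{so}\qquad M\rho\gamma^2\le\frac{x^2}6 .
\]
The block $B_j$ has quality $1/6$ by induction, so Lemma~\ref{lem:join} applies. Passing from $S_j$ to $S_{j+1}$ thus multiplies the quality by at least
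\[
\prod_{i=1}^m\Big(1-\frac1{(m+i)^2}\Big)=\frac{1+1/(2m)}{1+1/m}.
\]
Over $m=2,4,\dots,2^k$ these factors telescope to at least $2/3$. Hence $B_k$ has quality $\frac14\cdot\frac23=\frac16$.

\textbf{Number of steps.} Let $n_k$ be the number of steps in $B_k$. The part of $B_k$ after $D_{k-1}^2$ has $2n_{k-1}$ steps. So $n_k=4n_{k-1}+2$, and $n_k\le4^k(N+1)\le6\rho\,4^k$. Take the least $k$ with $\ell_k\ge\ell$, so that $\ell_k\le4.5\,\ell$, and scale $B_k$ down to length $\ell$. It has at most $6\rho(90\ell)^{\theta_1}$ steps, where $\theta_1=\log4/\log(4+2\alpha)$. Finally,
\[
1-\theta_1=\frac{\log(1+\alpha/2)}{\log(4+2\alpha)}\ge\frac{4\alpha/9}{\log4.5}\ge\frac1{14\sqrt\rho}.
\]

\subsubsection*{The exponent $\theta_0+C\sigma$}

Our constant will satisfy $C\ge30$, so we may assume $\sigma\le1/30$. If $\sigma=0$, read $1/\sigma$ as $\infty$. Let $\mathcal N(\ell,\delta)$ be one plus the least number of steps in a block of length $\ell$ and quality $1-\delta$. It is nondecreasing in $\ell$ and nonincreasing in $\delta$.

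\textbf{A recurrence.} Let $r\in(0,1)$ and $\delta_1,\delta_2\in[0,1/2]$, and put $c=1-\delta_1-\sigma^2$. Then $0<c\le(1-\delta_1)/\rho$. Define $b>0$ by
\[
\frac{b^2}{1-b^2}=\frac{cr^2}{1-r^2},\qquad\text{so that}\qquad cr\le b\le r .
\]
Apply Lemma~\ref{lem:join} with $x=r\ell$, $y=r'\ell$ and $\gamma=by$, where $r'=(1-r)/(1+b)$. Its condition holds for $q_1=1-\delta_1$, because $M\gamma^2=cx^2$. The fraction in \eqref{eq:join} equals $1-r^2(1-c)$. Hence
\begin{equation}\label{eq:rec}
\mathcal N\big(\ell,\ \delta_2+r^2(\delta_1+\sigma^2)\big)\le\mathcal N(r\ell,\delta_1)+\mathcal N(r'\ell,\delta_2).
\end{equation}
With $Y=Y(r)=(1-r)/(1+r)$, the bounds on $b$ give
\begin{equation}\label{eq:rprime}
Y\le r'\le\min\big\{1-r,\ Ye^{r(\delta_1+\sigma^2)}\big\}.
\end{equation}

\textbf{Short blocks.} Consider a single step of size $1/2$. Write $g_t=\nabla F(w^t)$, $\hat g=\hat g(w^0)$ and $V=\E\|g_1-g_0\|^2$. By \eqref{eq:coco}, $f_0-f_1\ge\frac12\E\langle g_1,\hat g\rangle+\frac12V$. Therefore
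\[
4Q_{0,1}\ge G_1-\E\|g_1-\hat g\|^2+2V\ge G_1+\tfrac12V-3\sigma^2G_0\ge(1-6\sigma^2)G_1 .
\]
Here we used $\|g_1-\hat g\|^2\le\frac32\|g_1-g_0\|^2+3\|\hat g-g_0\|^2$ and $G_0\le2G_1+2V$. So $\mathcal N(1/2,6\sigma^2)\le2$.

Now apply \eqref{eq:rec} successively for $\ell=j/2$, $j=2,3,\dots$, with $r=1/j$ and $\delta_1=6\sigma^2$. Since $6+7\sum_{j\ge2}j^{-2}\le11$, we get $\mathcal N(j/2,11\sigma^2)\le2j$. Thus
\begin{equation}\label{eq:short}
\mathcal N(\ell,11\sigma^2)\le6\ell\qquad\text{for }\ell\ge1 .
\end{equation}

\textbf{Two scalar inequalities.} Let $s=\sqrt2-1$ and $\omega=\theta_0/2=0.3932\ldots$ Then $s^{\theta_0}=1/2$, $Y(s)=s$ and $Y'(s)=-1$. On $[0,s]$ define
\[
H(r)=r^{\theta_0}+Y^{\theta_0},\qquad J(r)=r^{1+\omega}+Y^{\omega}.
\]
The function $H$ is bounded, is smooth near $s$, and has $H(s)=1$ and $H'(s)=0$. The function $J$ has $J(0)=J(s)=1$, and on $(0,s]$
\[
J''(r)=\omega(1+\omega)r^{\omega-1}+\frac{4\omega(\omega-r)}{(1-r^2)^2}Y^\omega\ge0.54-0.05>\frac25 .
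\]
So there is an absolute constant $C_1$ such that, on $[0,s]$,
\begin{equation}\label{eq:HJ}
H(r)\le1+C_1(s-r)^2,\qquad J(r)\le1-r(s-r)/5 .
\end{equation}

\textbf{The induction.} Set $A=\max\{10,100C_1\}$, $C=13+A/s$ and $\theta_2=\theta_0+C\sigma$. For $0<z\le1/\sigma$ let
\[
\delta(z)=\sigma^2(11+12z),\qquad\psi(z)=1+A/z .
\]
Note that $\delta(z)+\sigma^2\le13\sigma<1/2$. We claim that
\begin{equation}\label{eq:claim}
\mathcal N(\ell,\delta(z))\le15\,\ell^{\theta_2}\psi(z)\qquad\text{for all }\ell\ge1\text{ and }0<z\le1/\sigma .
\end{equation}
The case $z=1$ completes the proof of the theorem.

We use induction on $\lfloor\ell\rfloor$. Choose $r=sz/(z+10)$, so that $r/z=(s-r)/10$ and $r\psi(z)\ge s$. If $r\ell<1$, then $6\ell<6\psi(z)/s\le15\psi(z)$, and \eqref{eq:short} proves the claim.

Suppose now that $r\ell\ge1$. Let $\tau=r(s-r)/10$, so that $z-r^2=z(1-\tau)>0$. Put
\[
z_1=\frac{(z-r^2)\,r^{\omega-1}}{J(r)},\qquad z_2=\frac{(z-r^2)\,Y^{\omega}}{J(r)},\qquad\bar z_1=\min\{z_1,1/\sigma\}.
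\]
Then $z_2+r^2(z_1+1)=z$. Hence $z_2\le z$ and $\delta(z_2)+r^2(\delta(\bar z_1)+\sigma^2)\le\delta(z)$. We apply \eqref{eq:rec} with $\delta_1=\delta(\bar z_1)$ and $\delta_2=\delta(z_2)$. Since $r\le s\le Y\le r'\le1-r$, both $r\ell$ and $r'\ell$ lie in $[1,\ell-1]$. By induction it remains to prove
\begin{equation}\label{eq:super}
r^{\theta_2}\psi(\bar z_1)+(r')^{\theta_2}\psi(z_2)\le\psi(z).
\end{equation}

By \eqref{eq:HJ}, $J^2\le J\le1-2\tau\le(1-\tau)^2$. Also $\tau/z=(s-r)^2/100$. Therefore
\[
r^{\theta_0}\psi(z_1)+Y^{\theta_0}\psi(z_2)=H+\frac{AJ^2}{z(1-\tau)}\le1+C_1(s-r)^2+\frac Az-\frac{A(s-r)^2}{100}\le\psi(z).
\]
Replacing $z_1$ by $\bar z_1$ adds at most $A\sigma\le(A/s)\sigma r\,\psi(z)$ to the left side. By \eqref{eq:rprime}, replacing $Y$ by $r'$ multiplies it by at most $e^{13\sigma r}$. So
\[
r^{\theta_0}\psi(\bar z_1)+(r')^{\theta_0}\psi(z_2)\le e^{C\sigma r}\psi(z).
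\]
Finally, $r$ and $r'$ are at most $1-r\le e^{-r}$. Raising the exponent from $\theta_0$ to $\theta_2$ thus multiplies the left side by at most $e^{-C\sigma r}$. This proves \eqref{eq:super}. \qed

\subsection{Proofs of the Lower Bounds}\label{app:lower}

Logarithmic potentials are a classical tool for polynomial iterations; see \cite{APr} for their use with step sizes. We use a truncated power law on the curvatures. Throughout, $\mu=1/\kappa\le1/2$ and $w^\star=0$.

\begin{lemma}\label{lem:pot}
Let $\beta\in(0,1)$, and let $P$ be a real polynomial of degree at most $3$ with $P(0)=1$ and
\begin{equation}\label{eq:tail}
\int_z^\infty\log|P(y)|\,y^{-1-\beta}\,dy\ge0\qquad\text{for all }z>0 .
\end{equation}
For every $T$ and $q\in(0,1]$ there are finitely many $\lambda_j\in[\mu,1]$, and probabilities $\nu_j$, such that
\[
\sum_j\nu_j\prod_{t<T}|P(c_t\lambda_j)|^q\ge\frac34\exp\Big(-\frac{15T}{\beta\kappa^\beta}\Big)\qquad\text{for all }c_0,\dots,c_{T-1}\ge0 .
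\]
\end{lemma}

\begin{proof}
Let $\Lambda$ have density $\beta\mu^\beta y^{-1-\beta}$ on $[\mu,\infty)$. By \eqref{eq:tail}, $\E\log|P(c\Lambda)|\ge0$ for all $c\ge0$. Set $\lambda=\Lambda$ if $\Lambda\le1$. Otherwise, which happens with probability $\mu^\beta$, let $\lambda$ be an independent uniform variable $U$ on $[1/2,1]$.

Write $P$ as a product of at most three factors $1-\zeta y$ with $\zeta\in\mathbb C$. For one such factor let $x=|\zeta|c$. Then
\begin{align*}
\E\big[\log|1-\zeta c\Lambda|\ \big|\ \Lambda>1\big]&\le\log(1+x)+1/\beta,\\
\E\log|1-\zeta cU|\ \ge\ \E\log|1-xU|&\ge\log(1+x)-4 .
\end{align*}
For $x\le1/2$, the last bound follows from $|1-xU|\ge(1+x)/3$. For $x\ge1/2$, it follows from $x\ge(1+x)/3$ and $\E\log|U-1/x|\ge-1-\log4$. Hence
\[
\E\log|P(c\lambda)|\ge-3\mu^\beta(4+1/\beta)\ge-15\mu^\beta/\beta .
\]
For $R(y)=\prod_tP(c_ty)$, Jensen's inequality now gives $\E|R(\lambda)|^q\ge\exp(-15T\mu^\beta/\beta)$.

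It remains to discretize. On the unit sphere of the space of polynomials of degree at most $3T$, the functions $|R|^q$ are equicontinuous on $[\mu,1]$, and $\E|R(\lambda)|^q$ has a positive minimum. By homogeneity, rounding $\lambda$ to a fine enough grid retains at least $3/4$ of $\E|R(\lambda)|^q$ for every $R$ in this space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $a=1+\sqrt2\sigma$ and $b=\sigma/\sqrt2-1>0$. Then
\[
(a-2b)/3=1,\qquad(a^2+2b^2)/3=\rho .
\]
The ratio $r=a/b=2+3/b$ satisfies $r^\beta=2$. Take $P(y)=(1-ry)(1+y)^2$. Rescaling the variable in the first factor, and using $\log(1+y)\ge0$, we get
\[
\int_z^\infty\log|P(y)|\,y^{-1-\beta}dy\ge2\int_{rz}^\infty\log|1-y^2|\,y^{-1-\beta}dy=2\int_0^\infty\chi(y)W(y)\,dy,
\]
where $\chi(y)=y^{-2}\log|1-y^2|$ and $W(y)=y^{1-\beta}\mathbf 1\{y\ge rz\}$. The function $\chi$ has the antiderivative $\log\big|\frac{1-y}{1+y}\big|-y^{-1}\log|1-y^2|$, which extends continuously to $y=1$ and tends to zero at $0$ and at $\infty$. So $\int_0^\infty\chi=0$. Moreover, $\chi$ is negative below $\sqrt2$ and positive above it, and $W$ is nondecreasing. Hence $\int\chi W=\int\chi\,(W-W(\sqrt2))\ge0$, which is \eqref{eq:tail}.

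Take $\lambda_j,\nu_j$ from Lemma~\ref{lem:pot} with $q=2/3$. Use coordinates $w_{j,k}$ with $k\in\{1,2,3\}$, and set
\[
\phi_i(w)=\frac12\sum_j\lambda_j\Big(a\,w_{j,i}^2-b\sum_{k\ne i}w_{j,k}^2\Big),\qquad i=1,2,3 .
\]
Then $F(w)=\frac12\sum_{j,k}\lambda_jw_{j,k}^2$ and $\frac13\sum_i\|\nabla\phi_i\|^2=\rho\|\nabla F\|^2$. So the instance is in $\mathcal P(\kappa,\rho)$.

Start at the unit vector $w^0_{j,k}=\sqrt{\nu_j/3}$. Whichever datapoint is chosen, step $t$ multiplies the product $w_{j,1}w_{j,2}w_{j,3}$ by
\[
(1-\gamma_ta\lambda_j)(1+\gamma_tb\lambda_j)^2=P(\gamma_tb\lambda_j).
\]
By the inequality of arithmetic and geometric means,
\[
\|w^T\|^2\ge\sum_j3\,\big|w^T_{j,1}w^T_{j,2}w^T_{j,3}\big|^{2/3}=\sum_j\nu_j\prod_{t<T}|P(\gamma_tb\lambda_j)|^{2/3},
\]
and \eqref{eq:lower} follows.

Finally, $1-\beta\le\log_2(r/2)\le3.07/(\sigma-\sqrt2)$. This is at most $5/\sqrt\rho$ when $\rho\ge25$. For smaller $\rho$ the stated bound on $\beta$ is trivial.
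\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For $r\ge1$ let $P_r(y)=1-2y+ry^2\ge0$. Then $P_r(y/\sqrt r)=|1+ye^{\mathrm i\varphi}|^2$ with $\varphi=\pi/2+\arcsin r^{-1/2}$. We use the classical integral
\[
\int_0^\infty\log|1+ye^{\mathrm i\varphi}|\,y^{-1-\beta}dy=\frac{\pi\cos(\beta\varphi)}{\beta\sin(\pi\beta)},\qquad0<\beta<1,\ \ |\varphi|\le\pi,
\]
which vanishes at $\beta=\beta(r)$. The function $\log P_r$ changes sign once, from negative to positive. So \eqref{eq:tail} holds for $P_r$ and $\beta(r)$. We apply Lemma~\ref{lem:pot} with $q=1$.

(a) Take $\lambda_j,\nu_j$ for $P_\rho$, and let $n$ be a large multiple of $\rho$. Use one coordinate $w_{j,S}$ for each $j$ and each set $S$ of $n/\rho$ datapoints. Let
\[
\phi_i(w)=\frac\rho2\sum_j\sum_{S\ni i}\lambda_jw_{j,S}^2 .
\]
Then $F(w)=\frac12\sum_{j,S}\lambda_jw_{j,S}^2$, and the instance is in $\mathcal P(\kappa,\rho)$. Start with $(w^0_{j,S})^2=\nu_j/\binom n{n/\rho}$. For a uniformly random $S$,
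\[
\|w^T\|^2=\sum_j\nu_j\,\E_S\prod_{t<T}\big(1-\gamma_t\rho\lambda_j\mathbf 1\{i_t\in S\}\big)^2 .
\]
The joint law of the $T$ indicators is the same for all distinct $i_0,\dots,i_{T-1}$. As $n\to\infty$, it tends to the law of independent Bernoulli$(1/\rho)$ variables. For large $n$, each pattern therefore has at least $3/4$ of its limiting probability. So
\[
\|w^T\|^2\ge\frac34\sum_j\nu_j\prod_{t<T}P_\rho(\gamma_t\lambda_j),
\]
and \eqref{eq:lower} follows since $(3/4)^2\ge1/2$.

(b) Take $\lambda_j,\nu_j$ for $P_{\rho/2}$. Use vectors $w_j\in\R^\rho$ with $\|w^0_j\|^2=\nu_j$. The $n=2^\rho$ datapoints are the sign vectors $x\in\{\pm1\}^\rho$, with
\[
\phi_x(w)=\frac12\sum_j\lambda_j\langle x,w_j\rangle^2 .
\]
Then $F(w)=\frac12\sum_j\lambda_j\|w_j\|^2$, and the instance is in $\mathcal P(\kappa,\rho)$. The sharp Khinchin inequality \cite{Sz} states that $\frac1n\sum_x|\langle x,u\rangle|\ge\|u\|/\sqrt2$. By Cauchy--Schwarz, for every $p^t$ the $j^{th}$ part of $\hat g(w^t)$ has conditional second moment
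\[
\sum_x\frac{\rho\lambda_j^2\langle x,w^t_j\rangle^2}{n^2p^t_x}\ge\rho\lambda_j^2\Big(\frac1n\sum_x|\langle x,w^t_j\rangle|\Big)^2\ge\frac\rho2\lambda_j^2\|w^t_j\|^2 .
\]
Its conditional mean is $\lambda_jw_j^t$. Hence $\E[\|w_j^{t+1}\|^2\mid\mathcal F_t]\ge P_{\rho/2}(\gamma_t\lambda_j)\|w^t_j\|^2$. Iterating and summing over $j$ proves the claim.
\end{proof}

For Remark~\ref{rem:gain}, take $\lambda_j,\nu_j$ for $P_n$, with $F(w)=\frac12\sum_j\lambda_jw_j^2$ and $(w^0_j)^2=\nu_j$. Uniform sampling then gives $\E\|w^T\|^2=\sum_j\nu_j\prod_tP_n(\gamma_t\lambda_j)$ exactly.

\subsection{Proof of Theorem~\ref{thm:repeat}}

We show that a round makes as much progress as a stochastic proximal step \cite{AD}, up to a logarithmic factor. Rescale the functions so that $L_m=1$. The strong convexity constant of $F$ becomes $\mu=1/(L_m\kappa)$, with the original $L_m$. Let $K=\lceil\log_2\kappa'\rceil$ and $\ell=2^K$, so that $\mu\ge1/(\rho\ell)$. All $\nabla\phi_i$ vanish at $w^\star$, so we may assume $\phi_i\ge\phi_i(w^\star)=0$.

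The list consists of one step of size $1$, followed by the blocks of Theorem~\ref{thm:upper} for $\sigma=0$ of lengths $2,4,\dots,2^K$. It has $O(\ell^{\theta_0})$ steps.

\textbf{One datapoint.} Fix the starting point $z_0=w$ and the datapoint $i$. Let $z_1$ be the point after the first step, and $z_{j+1}$ the point after the block of length $2^j$. Put
\[
\Delta_j=\|z_j-w^\star\|^2-\|z_{j+1}-w^\star\|^2,\qquad\Delta=\sum_{j=0}^K\Delta_j .
\]
By \eqref{eq:coco}, $\Delta_0\ge2\phi_i(z_0)\ge\max\{\|z_1-z_0\|^2,\,2\phi_i(z_1)\}$. For $j\ge1$ the block has $Q\ge0$. Applying \eqref{eq:regret} to $\phi_i$, with $u=w^\star$ and then with $u=z_j$, gives
\[
\Delta_j\ge2^{j+1}\phi_i(z_{j+1}),\qquad\|z_{j+1}-z_j\|^2\le2^{j+1}\phi_i(z_j)\le2\Delta_{j-1}.
\]
Thus $\sum_j\|z_{j+1}-z_j\|^2\le3\Delta$. By Cauchy--Schwarz, the final point $z=z_{K+1}$ satisfies
\begin{equation}\label{eq:round}
\phi_i(z)+\frac{\|z-w\|^2}{2\ell}\le\frac{(3K+4)\Delta}{2\ell}.
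\end{equation}

\textbf{Averaging over datapoints.} By convexity, for every $y$ the left side of \eqref{eq:round} is at least
\[
\phi_i(y)+\langle\nabla\phi_i(y),w-y\rangle-\frac\ell2\|\nabla\phi_i(y)\|^2 .
\]
Let $y$ minimize $F(y)+\|y-w\|^2/(2\rho\ell)$, so that $w-y=\rho\ell\,\nabla F(y)$. Averaging over $i$ and using the variance ratio, we get
\[
\frac{(3K+4)\,\E\Delta}{2\ell}\ge F(y)+\frac{\|w-y\|^2}{2\rho\ell}\ge\frac{\|y-w^\star\|^2+\|w-y\|^2}{2\rho\ell}\ge\frac{\|w-w^\star\|^2}{4\rho\ell}.
\]
Each round therefore multiplies the expected squared distance by at most $1-1/(2\rho(3K+4))$. So $O(\rho K\log(1/\varepsilon))$ rounds suffice. \qed

\subsection{Definitions}

A function $F$ is \emph{$L$-smooth} if $\nabla F$ is $L$-Lipschitz. It is \emph{$\mu$-strongly convex} if $F-\frac\mu2\|\cdot\|^2$ is convex. For convex $L$-smooth $F$ we use the standard inequalities
\begin{equation}\label{eq:coco}
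\frac1{2L}\|\nabla F(x)-\nabla F(y)\|^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\frac L2\|x-y\|^2 .
\end{equation}
All norms are Euclidean, and $\log$ is the natural logarithm.

\end{document}
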